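# HORIZON-INDEPENDENT ITERATION BOUNDS FOR CONTROLLABLE STAIRCASE SEMIDEFINITE PROGRAMMING BASED ON KERNEL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semidefinite programs made of consecutively coupled stages of bounded order. We assume that the coupling is bounded and uniformly controllable, and that a bounded, well-centered starting point is given. A small-update kernel-function method then lowers the barrier parameter from $1$ to $\varepsilon$ in $O(\varepsilon^{-1/2})$ iterations, and a large-update method does so in $O(\varepsilon^{-1})$ iterations, whatever the number of stages. The first bound is optimal among methods whose trajectory stays in a fixed two-sided neighborhood of the central path. If the inner stages are also uniformly nondegenerate, the bounds fall to $O(\log^{3/2}(e/\varepsilon))$ and $O(\log^{2}(e/\varepsilon))$, even when the end stages are degenerate. For identical stages with a nondegenerate one-stage problem, controllability and uniform nondegeneracy hold for almost every coupling. They also hold in constrained linear-quadratic control of a controllable system about an interior equilibrium.

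**Keywords:** semidefinite programming; primal-dual interior-point methods; kernel function; staircase structure; iteration complexity.

**2010 AMS Subject Classification:** 90C22, 90C51.

## 1. Introduction

We consider the semidefinite optimization (SDO) problem

$$(P)\qquad \min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\}$$

and its dual

$$(D)\qquad \max\{b^Ty:\ \mathcal A^*y+S=C,\ S\succeq0\},$$

where the matrices are symmetric of order $n$ and the linear map $\mathcal A$ is onto. The problem is a *staircase problem* if $X=\operatorname{diag}(X_0,\dots,X_N)$ and each constraint involves at most two consecutive stages. We call $N$ the horizon. Optimal control and multiperiod planning lead to problems of this form.

Kernel functions [1,2] were introduced to bring the theory of large-update interior-point methods (IPMs) closer to their observed behavior. Bounibane, Guemmaz and Djeffal [3] study the kernel

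$$\psi(t)=(p+2)t^2-(p+3)t-\log t+t^{-p},\qquad p\ge2. \tag{1}$$

For $p=2$ their large-update bound grows like $n^{2/3}$. Yet on their one scalable test problem the reported iteration count does not increase between $n=20$ and $n=300$. That problem consists of identical uncoupled stages. Iteration counts that hardly depend on the horizon are also familiar in predictive control, where the stages are coupled [4,5].

To our knowledge, the best published iteration bounds for staircase problems still grow like $\sqrt N$. The Lee–Sidford barrier [6] and its matrix version [7] replace $n$ by the number of constraints, which also grows linearly with $N$. Solvers for small treewidth make each iteration cheap but keep the square-root count [8,9]. The chain solver [10] has logarithmic parallel depth per Newton system and makes no claim that the number of systems is independent of $N$.

The aim of this paper is to remove $N$ from the iteration bound. We assume stages of bounded order, bounded and uniformly controllable coupling, and a bounded, well-centered start. The numbers of iterations needed to lower the barrier parameter $\mu$ from $1$ to $\varepsilon$ are then as follows.

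| | Small update | Large update |
|---|---|---|
| All such problems | $O(\varepsilon^{-1/2})$ | $O(\varepsilon^{-1})$ |
| Uniformly nondegenerate inner stages | $O(\log^{3/2}(e/\varepsilon))$ | $O(\log^{2}(e/\varepsilon))$ |

The constants depend on those in the assumptions, but not on $N$. Here $\varepsilon$ measures the duality gap per stage, and the total gap is $O(n\varepsilon)$. In terms of the total gap, the second row is polylogarithmic in $n$.

For identical stages with a nondegenerate one-stage problem, the second row applies to almost every coupling. An exceptional coupling shows that the bound $O(\varepsilon^{-1/2})$ is optimal for methods that stay in a fixed two-sided neighborhood of the central path.

We use the Nesterov–Todd (NT) scaling [11] and the search direction of [3], with a different step size and a spectral stopping test. The main point is that the Newton direction has a finite range of influence along the stages, and this range replaces $n$ in the analysis.

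Several ideas come from earlier work. Our decay estimate is a discrete energy argument of Saint-Venant type [12], related to the decay of inverses of band matrices [13]. Exponential decay of sensitivity at a regular optimal solution is proved in [14,15], and exponential approach to a steady state is the turnpike property [16]. Mesh-independent analyses of IPMs are known for certain control problems in function space [17]. The lower bound uses the known mechanism of sliding along a curved boundary [18,19]. The new step is to obtain decay throughout a wide neighborhood, for every $\mu\le1$, with no regularity at the end stages.

Section 2 gives the search direction, the assumptions and the large-update algorithm. Section 3 studies the neighborhood and the range of the direction. Section 4 contains the complexity results and examples, and Section 5 concludes.

We write $E$ for the identity matrix and $\|\cdot\|_2$ for the spectral norm. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, or the operator norm they induce.

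## 2. Preliminaries

### 2.1. Neighborhood and NT search direction

A *kernel function* is a function $\psi\in C^3(0,\infty)$ with $\psi''>0$ and $\psi(1)=\psi'(1)=0$ that tends to $\infty$ at $0$ and at $\infty$. The function (1) is an example. Our results hold for every fixed kernel function.

Let $(X,y,S)$ be strictly feasible and let $\mu>0$. Let $D\succ0$ satisfy $D^2SD^2=X$, and define $V,D_X,D_S$ by

$$X=\sqrt\mu\,DVD,\quad S=\sqrt\mu\,D^{-1}VD^{-1},\quad \Delta X=\sqrt\mu\,DD_XD,\quad \Delta S=\sqrt\mu\,D^{-1}D_SD^{-1}. \tag{2}$$

Thus $V^2$ is similar to $XS/\mu$. The search direction solves

$$\mathcal A\Delta X=0,\qquad \mathcal A^*\Delta y+\Delta S=0,\qquad D_X+D_S=M \tag{3}$$

with $M=-\psi'(V)$. For any right-hand side $M$, the solution is $D_X=\Pi M$ and $D_S=M-\Pi M$, where $\Pi$ is the orthogonal projector onto $\{B:\mathcal A(DBD)=0\}$.

**Definition 2.1.** For $\omega\ge1$, the neighborhood $\mathcal N_\omega(\mu)$ consists of the strictly feasible triples for which all eigenvalues of $V$ lie in $[1/\omega,\omega]$.

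### 2.2. Staircase problems

Each $X_j$ belongs to a space of symmetric matrices of order between $1$ and $k$, with a fixed block-diagonal pattern. The constraints are

$$(\mathcal AX)_j=\mathcal F_jX_j+\mathcal G_jX_{j-1}=b_j,\qquad 1\le j\le N.$$

Hence $(\mathcal A^*y)_j=\mathcal F_j^*y_j+\mathcal G_{j+1}^*y_{j+1}$, with $y_0=y_{N+1}=0$. The scaling preserves this structure. For fixed $k$, system (3) is block tridiagonal and costs $O(N)$ operations. Every point of $\mathcal N_\omega(\mu)$ satisfies

$$X_j\bullet S_j\le k\omega^2\mu,\qquad X_j\succeq\mu\omega^{-2}S_j^{-1},\qquad S_j\succeq\mu\omega^{-2}X_j^{-1}. \tag{4}$$

Fix an integer $\nu\ge1$ and a number $\kappa\ge1$. Intervals of stages are intervals of integers. Put $J_1=[\nu,N-\nu]$ and $J_2=[2\nu,N-2\nu]$. We always assume the following.

**(A1) Bounded coupling.** $\|\mathcal F_j\|,\|\mathcal G_j\|\le\kappa$ for $j\in J_1$.

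**(A2) Uniform controllability.** For every $w$ and every $j\in J_2$,
$$\|w_j\|\le\kappa\max_{|i-j|<\nu}\|(\mathcal A^*w)_i\|.$$

**(A3) Bounded start.** A strictly feasible point $(X^0,y^0,S^0)$ is given, with $\|X^0_j\|_2,\|S^0_j\|_2\le\kappa$ for $j\in J_1$.

Condition (A2) is the dual form of controllability: nearby slacks determine each multiplier. The usual normalization $X^0=S^0=E$ gives (A3). The next assumption is used only where stated.

**(A4) Uniform nondegeneracy.** For $j\in J_1$ there are $\bar y_j$ and $\bar X_j,\bar S_j\succeq0$ with $\bar X_j\bar S_j=0$ and $\|\bar X_j\|_2,\|\bar S_j\|_2\le\kappa$, such that
$$(\mathcal A\bar X)_j=b_j,\qquad (\mathcal A^*\bar y)_j+\bar S_j=C_j\qquad(\nu<j<N-\nu).$$
Moreover, all $U$ and $w$ supported on $J_2$ satisfy
$$\|U\|^2\le\kappa^2\Big(\|\mathcal AU\|^2+\sum_j\|\bar S_jU_j\|^2\Big),\qquad \|w\|^2\le\kappa^2\sum_j\|\bar X_j(\mathcal A^*w)_j\|^2. \tag{5}$$

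The reference point in (A4) need not satisfy the end constraints, and strict complementarity is not required. No bound or nondegeneracy condition is imposed on the data outside $J_1$.

---

**Algorithm 1. Large-update method**

**Input:** a threshold $\tau>0$; an update parameter $\theta\in(0,1)$; an accuracy $\varepsilon\in(0,1)$; a starting point with $\|\psi(V)\|_2\le\tau$ at $\mu=1$.

**while** $\mu>\varepsilon$ **do**

- set $\mu:=(1-\theta)\mu$;
- **while** $\|\psi(V)\|_2>\tau$ **do**
  - solve (3) with $M=-\psi'(V)$;
  - compute the step size $\alpha$ from (15);
  - set $(X,y,S):=(X,y,S)+\alpha(\Delta X,\Delta y,\Delta S)$.

---

When the inner loop stops, $\operatorname{tr}\psi(V)\le n\tau$, which is the usual order of the large-update threshold. The algorithm does not use $k$, $\nu$ or $\kappa$.

## 3. Properties of the Neighborhood and the Search Direction

In this section the starting point lies in $\mathcal N_\omega(1)$, and $(X,y,S)\in\mathcal N_\omega(\mu)$ with $0<\mu\le1$. The letter $c$ denotes positive constants that depend only on $k,\nu,\kappa,\omega$ and may change from line to line.

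### 3.1. Properties of the neighborhood

Given $U$ and $w$, put $Z=-\mathcal A^*w$ and define the *flux*

$$\phi_j=w_j^T\mathcal G_jU_{j-1},\qquad \phi_0=\phi_{N+1}=0.$$

If $(\mathcal AU)_j=0$, then $\phi_j=-w_j^T\mathcal F_jU_j$, and therefore

$$\phi_{j+1}-\phi_j=-U_j\bullet Z_j. \tag{6}$$

This identity also holds for $j=0$. If $\mathcal AU=0$, then (A1) and (A2) give

$$|\phi_j|\le\kappa\|w_j\|\|U_j\|\le\kappa^2\|U_j\|\max_{|i-j|<\nu}\|Z_i\|\qquad(j\in J_2). \tag{7}$$

In a general problem, a variable in the neighborhood can exceed its initial value by a factor of order $n$. Controllability prevents this at the inner stages.

**Lemma 3.1.** *For $j\in J_1$ we have $\|X_j\|,\|S_j\|\le c$.*

*Proof.* Take $U=X-X^0$, $w=y-y^0$ and $Z=S-S^0$. Put $h_j=X_j\bullet S_j^0+X_j^0\bullet S_j\ge0$ and $a=2k\omega^2$. By (4) and (6),

$$\phi_{j+1}-\phi_j\ge h_j-a\ge-a\qquad(0\le j\le N). \tag{8}$$

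By (4) and (A3), $X_j^0,S_j^0\succeq(\kappa\omega^2)^{-1}E$ on $J_1$. Thus $\|X_j\|+\|S_j\|\le ch_j$ there, and (7) gives

$$|\phi_j|\le c\Big(1+\max_{|i-j|<\nu}h_i\Big)^2\qquad(j\in J_2). \tag{9}$$

Let $r$ maximize $\phi_r$. If $r>N-4\nu$, then (8) and $\phi_{N+1}=0$ give $\phi_r\le4\nu a$. Otherwise $j=r+2\nu$ belongs to $J_2$. For $|i-j|<\nu$, maximality and (8) give

$$h_i\le a+\phi_r-\phi_i\le a+a(i-r)\le3\nu a.$$

Hence $\phi_j\le c$ by (9), and $\phi_r\le\phi_j+2\nu a\le c$.

Now let $r$ minimize $\phi_r$. If $r\le4\nu$, then $\phi_r\ge-4\nu a$. Otherwise $j=r-2\nu-1$ belongs to $J_2$. For $|i-j|<\nu$,

$$h_i\le a+\phi_{i+1}-\phi_r\le a+a(r-i-1)\le3\nu a.$$

Hence $\phi_r\ge\phi_j-(2\nu+1)a\ge-c$.

All fluxes are therefore bounded by $c$. By (8), so are all $h_j$. □

The next estimate will be applied first to the iterate and then to the search direction.

**Lemma 3.2.** *Assume (A4). Let $K\ge1$, $\delta\ge0$ and $[s,t]\subseteq J_2$. Let $Z=-\mathcal A^*w$, and suppose that for $s<j<t$,*

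$$(\mathcal AU)_j=0,\qquad \|\bar S_jU_j\|^2+\|\bar X_jZ_j\|^2\le K(\delta-U_j\bullet Z_j). \tag{10}$$

*Put $q_j=\|U_j\|^2+\|w_j\|^2$ and $Q=\max_{s\le j\le t}q_j$. There are $c_1,\eta>0$, depending only on $\kappa$ and $K$, such that*

$$q_i\le c_1\big(\delta+Qe^{-\eta\min\{i-s,\,t-i\}}\big)\qquad(s\le i\le t).$$

*Proof.* Let $d=\min\{i-s,t-i\}$. We may assume $d\ge1$. Set $\chi_j=e^{-\eta|j-i|/2}$ for $s<j<t$, and $\chi_j=0$ otherwise. Define

$$\Sigma=\sum_j\chi_j^2q_j,\qquad \Gamma=\sum_{j=s}^{t-1}|\chi_{j+1}^2-\chi_j^2|(q_j+q_{j+1}).$$

Multiplying stage by stage by $\chi$ gives

$$(\mathcal A(\chi U))_j=(\chi_{j-1}-\chi_j)\mathcal G_jU_{j-1},$$
$$(\mathcal A^*(\chi w))_j=-\chi_jZ_j+(\chi_{j+1}-\chi_j)\mathcal G_{j+1}^*w_{j+1}.$$

Apply (5) to $\chi U$ and $\chi w$. Since $(\chi_{j+1}-\chi_j)^2\le|\chi_{j+1}^2-\chi_j^2|$, we obtain

$$\Sigma\le3\kappa^6\Gamma+2\kappa^2\sum_j\chi_j^2\big(\|\bar S_jU_j\|^2+\|\bar X_jZ_j\|^2\big).$$

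By (6) and summation by parts,

$$-\sum_j\chi_j^2\,U_j\bullet Z_j=\sum_{j=s}^{t-1}(\chi_j^2-\chi_{j+1}^2)\phi_{j+1}\le\kappa\Gamma.$$

With (10), this gives $\Sigma\le c_2(\Gamma+\delta\sum_j\chi_j^2)$, where $c_2$ depends only on $\kappa$ and $K$. Treating the first and last terms of $\Gamma$ separately, we find

$$\Gamma\le2(e^\eta-1)\Sigma+4Qe^{-\eta(d-1)}.$$

Choose $\eta$ so that $2c_2(e^\eta-1)=1/2$, and absorb the multiple of $\Sigma$ into the left side. The claim follows because $q_i\le\Sigma$ and $\sum_j\chi_j^2\le2/(1-e^{-\eta})$. □

**Lemma 3.3.** *Assume (A4). There is a constant $c$ such that, whenever $\min\{j,N-j\}\ge c\log(e/\mu)$,*

$$\bar X_j\preceq cX_j,\qquad \bar S_j\preceq cS_j.$$

*Proof.* On $J_1$ take $U=X-\bar X$ and $w=y-\bar y$. For $\nu<j<N-\nu$ we have $(\mathcal AU)_j=0$ and $Z_j=S_j-\bar S_j$. Put

$$h_j=X_j\bullet\bar S_j+\bar X_j\bullet S_j=X_j\bullet S_j-U_j\bullet Z_j.$$

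Complementarity and Lemma 3.1 give

$$\|\bar S_jU_j\|^2=\|\bar S_jX_j\|^2\le\|\bar S_j\|_2\|X_j\|_2\,(X_j\bullet\bar S_j)\le ch_j.$$

Likewise $\|\bar X_jZ_j\|^2\le ch_j$. Thus (10) holds with $[s,t]=J_2$, $K\le c$ and $\delta=k\omega^2\mu$. Lemma 3.1 and (A2) give $Q\le c$.

If $j$ is at distance at least $c\log(e/\mu)$ from both ends, Lemma 3.2 gives $q_j,q_{j+1}\le c\mu$. Hence $|U_j\bullet Z_j|\le c\mu$, and so $h_j\le c\mu$. By (4),

$$\bar X_j\bullet X_j^{-1}+\bar S_j\bullet S_j^{-1}\le\omega^2h_j/\mu\le c.$$

This implies both matrix inequalities. □

### 3.2. The range of the search direction

For an integer $R\ge1$ define

$$\|M\|_{[R]}=\max_I\Big(\sum_{j\in I}\|M_j\|^2\Big)^{1/2},$$

where $I$ ranges over intervals of at most $R$ stages. Then

$$\|M\|_2\le\|M\|_{[R]}\le\sqrt{kR}\,\|M\|_2,\qquad \|M\|_{[2R]}\le\sqrt2\,\|M\|_{[R]}. \tag{11}$$

**Theorem 3.4.** *There is a constant $c_0=c_0(k,\nu,\kappa,\omega)$ with the following property. Let*

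$$R(\mu)=\min\{n,\lceil c_0/\mu\rceil\}$$

*or, if (A4) holds, let*

$$R(\mu)=\lceil c_0\log(e/\mu)\rceil.$$

*Then, at every point of $\mathcal N_\omega(\mu)$ and for every $M$, with $R=R(\mu)$,*

$$\|\Pi M\|_{[R]}\le5\|M\|_{[R]},\qquad \|M-\Pi M\|_{[R]}\le5\|M\|_{[R]}.$$

*Proof.* If $R\ge N+1$, the norm is the Frobenius norm and the claim is immediate. This covers $R=n$.

First let $M$ be supported on an interval $I$. Let $(U,w,Z)=(\Delta X,\Delta y,\Delta S)$ solve (3), and put $d_i=\|(D_X)_i\|$. Outside $I$ we have $(D_S)_i=-(D_X)_i$. By (2), $\sqrt\mu D_i^2\preceq\omega X_i$ and $\sqrt\mu D_i^{-2}\preceq\omega S_i$. With Lemma 3.1 this gives

$$-U_i\bullet Z_i=\mu d_i^2\quad(i\notin I),\qquad \|U_i\|,\|Z_i\|\le cd_i\quad(i\in J_1\setminus I). \tag{12}$$

For $j>\max I$ put $T_j=\sum_{i\ge j}d_i^2$. By (6), $\mu T_j=-\phi_j$. We claim that

$$T_{j+R}\le T_j/4. \tag{13}$$

We may assume $j+R\le N$, since otherwise the left side is zero.

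*The general case.* Let $\ell$ be an integer with $2\nu(\ell+1)\le R$. The $\ell$ points $r=j+2\nu,j+4\nu,\dots,j+2\ell\nu$ lie in $J_2$. Their windows $\{i:|i-r|<\nu\}$ are disjoint and lie to the right of $j$. For one of them, the sum of $d_i^2$ over the window is at most $T_j/\ell$. By (7) and (12),

$$\mu T_{j+R}\le\mu T_r=|\phi_r|\le cT_j/\ell.$$

Taking $\ell=\lceil4c/\mu\rceil$ proves (13) when $c_0$ is large enough.

*The case (A4).* Put $\ell=\lfloor R/4\rfloor$ and $[s,t]=[j+\ell,j+3\ell]$. For large $c_0$ we have $\ell\ge2\nu$, and Lemma 3.3 applies throughout $[s,t]$. For $i\in[s,t]$, formula (2) gives

$$\operatorname{tr}(U_iS_iU_i)=\mu^{3/2}\operatorname{tr}\big(D_i(D_X)_iV_i(D_X)_iD_i\big)\le\omega^2\|X_i\|_2\,\mu d_i^2.$$

Consequently,

$$\|\bar S_iU_i\|^2\le\kappa\operatorname{tr}(U_i\bar S_iU_i)\le c\operatorname{tr}(U_iS_iU_i)\le c\mu d_i^2.$$

Exchanging primal and dual gives the same bound for $\|\bar X_iZ_i\|^2$. Thus (10) holds with $\delta=0$ and $K\le c$. Also $Q\le cT_j$, by (12) and (A2). Lemma 3.2 at $r=j+2\ell$ now gives

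$$\mu T_{j+R}\le|\phi_r|\le\kappa q_r\le cT_je^{-\eta\ell}.$$

This proves (13) when $c_0$ is large enough.

*Conclusion.* For $j\le\min I$, the left tail $T'_j=\sum_{i<j}d_i^2$ equals $\phi_j/\mu$. The same arguments on $[j-R,j]$ give $T'_{j-R}\le T'_j/4$. Since $\|\Pi M\|\le\|M\|$, the part of $\Pi M$ at distance greater than $lR$ from $I$ has norm at most $2^{-l}\|M\|$, for every integer $l\ge0$.

Now let $M$ be arbitrary, and let $I$ contain at most $R$ stages. Split the stages on each side of $I$ into consecutive intervals of length $R$, the last possibly shorter. The $(l+1)$st interval on either side is at distance greater than $lR$ from $I$. Hence the restriction of $\Pi M$ to $I$ has norm at most

$$\Big(1+2\sum_{l\ge0}2^{-l}\Big)\|M\|_{[R]}=5\|M\|_{[R]}.$$

The complementary projector has norm at most one and, up to sign, the same off-diagonal blocks. It therefore obeys the same bound. □

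## 4. Algorithm Analysis for SDO

### 4.1. Step size determination

For a step size $\alpha$ put

$$f_\alpha(t)=t-\frac\alpha2\psi'(t),\qquad H=\frac12(D_X-D_S).$$

After the step, $X_+S_+/\mu$ is similar to

$$B=(V+\alpha D_X)(V+\alpha D_S)=(f_\alpha(V)+\alpha H)(f_\alpha(V)-\alpha H).$$

The symmetric part of $B$ is

$$\tfrac12(B+B^T)=f_\alpha(V)^2-\alpha^2H^2. \tag{14}$$

Let $t_1<1<t_2$ solve $\psi(t)=\tau$, and let $t_3=t_2/\sqrt{1-\theta}$. Algorithm 1 uses

$$\alpha=\min\left\{\frac2{\max_{[t_1,t_3]}\psi''},\ \frac{t_1|\psi'(t_1)|}{\|H\|_2^2}\right\}, \tag{15}$$

where the second term is omitted if $H=0$.

**Lemma 4.1.** *Suppose the spectrum of $V$ lies in $[t_1,t_3]$. Then every point on the step (15) is strictly feasible and has the same property. If $\lambda_{\max}(V)>t_2$, then*

$$\lambda_{\max}(V_+)\le\lambda_{\max}(V)-\frac\alpha2\psi'(t_2).$$

*Proof.* Let $0\le\beta\le\alpha$. The function $f_\beta$ is nondecreasing on $[t_1,t_3]$, and $f_\beta(t_1)\ge t_1$. By (15),

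$$f_\beta(t_1)^2-\beta^2\|H\|_2^2\ge t_1^2+\beta t_1|\psi'(t_1)|-\beta^2\|H\|_2^2\ge t_1^2.$$

The real parts of the eigenvalues of a real matrix lie between the extreme eigenvalues of its symmetric part. By (14), for the step $\beta$ they lie in $[t_1^2,f_\beta(\lambda_{\max}(V))^2]$.

Thus both factors of $B$ remain nonsingular, and by continuity they remain positive definite. The upper bounds follow from $f_\beta(t_3)\le t_3$ and the monotonicity of $\psi'$. □

For small updates we use a fixed step size.

**Lemma 4.2.** *There is $\rho\in(0,1/2]$, depending only on $\psi$, with the following property. Suppose the conclusion of Theorem 3.4 holds for $R$, and $\|V-E\|_{[R]}\le\rho$. Then the whole step $\alpha=2/\psi''(1)$ lies in $\mathcal N_2(\mu)$, and $\|V_+-E\|_{[R]}\le\rho/8$.*

*Proof.* We have $f_\alpha(1)=1$ and $f_\alpha'(1)=0$. Choose $a\ge1$ such that, for $|t-1|\le1/2$,

$$|f_\alpha(t)^2-1|\le a(t-1)^2,\qquad \alpha|\psi'(t)|\le a|t-1|.$$

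Set $\rho=1/(8(a+25a^2))$. Each of $\alpha D_X$, $\alpha D_S$ and $\alpha H$ has $[R]$-norm at most $5a\rho$. Since $(1+5a)\rho\le1/2$, both factors of $B$ have spectrum in $[1/2,3/2]$ along the step. This proves the first claim.

At each stage,

$$\|(V_+)_j-E\|^2\le\|(V_+)_j^2-E\|^2=\operatorname{tr}\big((B_j-E)^2\big)\le\big\|\tfrac12(B_j+B_j^T)-E\big\|^2.$$

By (11) and (14),

$$\|V_+-E\|_{[R]}\le\|f_\alpha(V)^2-E\|_{[R]}+\|\alpha H\|_{[R]}^2\le(a+25a^2)\rho^2=\rho/8.\qquad\square$$

---

**Algorithm 2. Small-update method**

**Input:** an accuracy $\varepsilon\in(0,1)$; the function $R(\mu)$ of Theorem 3.4 for $\omega=2$; a starting point with $X^0S^0=E$ and $\mu=1$.

**while** $\mu>\varepsilon$ **do**

- set $\theta:=\rho/(4\sqrt{kR(\mu)})$ and then $\mu:=(1-\theta)\mu$;
- solve (3) with $M=-\psi'(V)$ and take the step $\alpha=2/\psi''(1)$.

---

### 4.2. Iteration bounds

**Theorem 4.3.** *Assume (A1)–(A3), and let the starting point satisfy the input condition of the algorithm used.*

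1. *Algorithm 1 stops after $O(\varepsilon^{-1})$ inner iterations in total.*
2. *Algorithm 2 stops after $O(\varepsilon^{-1/2})$ iterations. If $\varepsilon\le1/n$, it stops after $O\big(\sqrt n\log\frac e{n\varepsilon}\big)$ iterations.*
3. *If (A4) also holds, Algorithm 1 needs $O(\log^2(e/\varepsilon))$ inner iterations. Algorithm 2, run with the logarithmic $R(\mu)$, needs $O(\log^{3/2}(e/\varepsilon))$ iterations.*

*The output is strictly feasible, with $X_j\bullet S_j=O(\varepsilon)$ for every $j$. The constants depend only on $k,\nu,\kappa,\psi$ and, for Algorithm 1, on $\tau$ and $\theta$.*

*Proof.* For Algorithm 1 put $\omega=\max\{1/t_1,t_3\}$. After each update of $\mu$, the spectrum of $V$ lies in $[t_1,t_3]$. By Lemma 4.1 it stays there, so the inner loop runs only while $\lambda_{\max}(V)>t_2$. Theorem 3.4 and (11) give

$$\|H\|_2\le5\sqrt{kR(\mu)}\max_{[t_1,t_3]}|\psi'|.$$

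Hence $1/\alpha=O(R(\mu))$. By Lemma 4.1, the inner loop takes $O(R(\mu))$ steps. Summing over the values $\mu=(1-\theta)^l>(1-\theta)\varepsilon$ gives both bounds for Algorithm 1.

For Algorithm 2 we show that $\|V-E\|_{[R(\mu)]}\le\rho/8$ at the start of each iteration. This holds initially. Write $R$ and $R'$ for the values before and after an update. Since $\theta\le1/8$, we have $R'\le2R$ and $(1-\theta)^{-1/2}\le1+\theta\le9/8$. By (11),

$$\left\|\frac V{\sqrt{1-\theta}}-E\right\|_{[R']}\le\sqrt2\left(\frac{9\rho}{64}+\theta\sqrt{kR}\right)=\frac{25\sqrt2}{64}\rho<\rho.$$

The point thus lies in $\mathcal N_2$ at the new parameter, and Lemma 4.2 restores the invariant. Halving $\mu$ therefore takes $O(\sqrt{R(\mu)})$ iterations. Summing over successive halvings gives the three bounds for Algorithm 2.

The statement about the output follows from (4). □

**Remark 1.** If the stages are uncoupled, $\Pi$ acts on each stage separately, and the conclusion of Theorem 3.4 holds with $R=1$. Algorithm 1 then takes $O(1)$ steps per update. The scalable test problem of [3] is of this type.

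### 4.3. Problems with identical stages

Suppose that $\mathcal F_j=\mathcal F$, $\mathcal G_j=\mathcal G$, $b_j=\bar b$ and $C_j=\bar C$, except within a fixed distance of the two ends. Here $\mathcal F$ and $\mathcal G$ map a fixed stage space $\mathcal E$ to $\mathbb R^m$. The *one-stage problem* is

$$\min\{\bar C\bullet X:\ (\mathcal F+\mathcal G)X=\bar b,\ X\in\mathcal E,\ X\succeq0\}. \tag{16}$$

Let $(\bar X,\bar y,\bar S)$ be a complementary primal-dual solution of (16). Extend all maps complex-linearly, and consider two conditions.

**(C)** The map $\mathcal F^*+z\mathcal G^*$ is injective for every complex $z\ne0$.

**(H)** For every $|z|=1$, both of the following maps are injective:
$$U\mapsto\big((\mathcal F+z\mathcal G)U,\ \bar SU\big),\qquad w\mapsto\bar X\,\big((\mathcal F^*+z\mathcal G^*)w\big).$$

At $z=1$, condition (H) says that (16) has independent constraints and that its solution is primal and dual nondegenerate in the sense of [20]. We then call (16) nondegenerate.

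**Lemma 4.4.** *Conditions (C) and (H) imply (A1), (A2) and (A4), with $\nu$ and $\kappa$ independent of $N$.*

*Proof.* Condition (A1) is immediate. Under the transform $\hat U(z)=\sum_jU_jz^j$, the inner parts of $\mathcal A$ and $\mathcal A^*$ become multiplication by $\mathcal F+z\mathcal G$ and by $\mathcal F^*+z^{-1}\mathcal G^*$.

By (C), the maximal minors of the latter matrix have no common nonzero root. They therefore generate the unit ideal of $\mathbb R[z,z^{-1}]$. Combining the corresponding adjugates gives a left inverse whose entries are Laurent polynomials. Thus, for a suitable $\nu$, the vector $w_j$ is a fixed linear function of the matrices $(\mathcal A^*w)_i$ with $|i-j|<\nu$. This gives (A2).

For (A4), repeat $(\bar X,\bar y,\bar S)$ at every stage. The smallest singular values of the maps in (H) are bounded away from zero, because the unit circle is compact. Parseval's identity gives (5). □

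**Theorem 4.5.** *Fix a nondegenerate one-stage problem with constraint map $\bar{\mathcal A}$ and $m<\dim\mathcal E$. For Lebesgue-almost every $\mathcal G$, the pair $(\mathcal F,\mathcal G)=(\bar{\mathcal A}-\mathcal G,\mathcal G)$ satisfies (C) and (H). For each such $\mathcal G$, part 3 of Theorem 4.3 holds uniformly over all horizons and all end data that admit the required starting point.*

*Proof.* We have $\mathcal F+z\mathcal G=\bar{\mathcal A}+\zeta\mathcal G$ with $\zeta=z-1$. Fix $\mathcal G$. The two maps in (H) are affine in $\zeta$ and injective at $\zeta=0$. They are therefore injective outside a finite set $\mathcal Z\subset\mathbb C\setminus\{0\}$.

Replace $\mathcal G$ by $t\mathcal G$ with $t>0$. Then (H) fails only if $|1+\zeta/t|=1$ for some $\zeta\in\mathcal Z$, that is, only if

$$2t\operatorname{Re}\zeta+|\zeta|^2=0.$$

Each $\zeta$ excludes at most one $t$. The set of maps $\mathcal G$ for which (H) fails is closed and meets every ray from the origin in a finite set. It has measure zero.

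For (C), consider the maps $\mathcal G$ such that $\zeta_0\bar{\mathcal A}+\zeta_1\mathcal G$ loses row rank at some point $(\zeta_0:\zeta_1)$ of the complex projective line. By elimination theory they form an algebraic set. Choose coordinates in which $\bar{\mathcal A}=[E\ \ 0]$. The matrix with ones in positions $(i,i+1)$ and zeros elsewhere is not in this set. The set is therefore proper and has measure zero.

Lemma 4.4 completes the proof. □

The standard regulation problem of predictive control needs no genericity assumption.

**Example 4.6.** Let $v_j=(x_j,u_j)$ and consider

$$\min\sum_{j=0}^Nv_j^TQv_j\quad\text{subject to}\quad x_j=Ax_{j-1}+Bu_{j-1},\quad L(v_j)\succeq0,\quad x_0\text{ given}.$$

Assume that $(A,B)$ is controllable, that $Q\succ0$, and that $L$ is an affine symmetric matrix function with $L(0)\succ0$. Use the stage matrix

$$X_j=\operatorname{diag}\left(\begin{pmatrix}1&v_j^T\\v_j&W_j\end{pmatrix},\ L(v_j)\right)$$

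with cost $Q\bullet W_j$. Linear constraints fix the corner entry, the second block and the dynamics. The one-stage solution is $\bar X=\operatorname{diag}(1,0,L(0))$, $\bar y=0$ and $\bar S=\operatorname{diag}(0,Q,0)$.

If $\bar SU=0$, the $v$- and $W$-parts of $U$ vanish. The homogeneous constraints then force the corner entry and the second block to vanish.

Now let $z\ne0$ and $\bar X((\mathcal F^*+z\mathcal G^*)w)=0$. The multipliers of the second block and of the corner entry vanish. The multiplier $\lambda$ of the dynamics satisfies $\lambda^T[E-zA,\ -zB]=0$, so $\lambda=0$ by the Hautus controllability test. This proves (H) and (C).

Suppose $x_0$ can be steered to the origin in a fixed number of steps with $L(v_j)\succ0$. Take that trajectory, continued by zeros, and put $W_j=v_jv_j^T+E$. For the dual start, take zero multipliers for the dynamics and the initial state, second blocks equal to $E$, and a large fixed corner entry. All eigenvalues are then bounded above and away from zero, independently of $N$. With a sufficiently large fixed $\tau$, Algorithm 1 takes $O(\log^2(e/\varepsilon))$ iterations for every horizon.

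### 4.4. A matching lower bound

**Example 4.7.** Let

$$X_0=\begin{pmatrix}1&\xi_0\\\xi_0&t\end{pmatrix},\qquad X_j=\operatorname{diag}(\xi_j,\xi_j',u_j,u_j')\quad(1\le j\le N).$$

Minimize $t+\sum_j(u_j+u_j')$ subject to $X\succeq0$ and

$$\xi_j+\xi_j'=2,\qquad \xi_j-\xi_{j-1}-u_j+u_j'=0.$$

Here $n=4N+2$ and the optimal value is zero. Let $r_j$ and $y_j$ be the multipliers of these two equations, and let $r_0$ be the multiplier of the corner entry. With $y_{N+1}=0$,

$$S_0=\begin{pmatrix}-r_0&y_1/2\\y_1/2&1\end{pmatrix},\qquad S_j=\operatorname{diag}(s_j,s_j',1+y_j,1-y_j),$$

where $s_j'=-r_j$ and $s_j-s_j'=y_{j+1}-y_j$.

Each $S_j$ determines $(r_j,y_j)$, so (A1) and (A2) hold with absolute constants. Set $t=2$, all other primal variables to $1$, all $r_j=-1$ and all $y_j=0$. This point lies in $\mathcal N_2(1)$ and satisfies (A3). By Lemma 3.1, the central point with $XS=E$ also satisfies (A3) with an absolute constant.

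**Theorem 4.8.** *For every $\gamma\ge1$ there are $c_\gamma>0$ and $n_\gamma$ such that the following holds for Example 4.7 with $n\ge n_\gamma$. Consider a polygonal curve of strictly feasible points along which all eigenvalues of $XS$ lie in $[g/(\gamma n),\gamma g/n]$, where $g=X\bullet S$. If the curve starts with $g\ge1$ and ends with $g\le g_1$, it has at least*

$$c_\gamma\sqrt n\,\log(c_\gamma/g_1)$$

*segments.*

*Proof.* Put $g_0=1/(16\gamma^4)$ and $\beta=1/(96\gamma)$, and assume $n\ge32\gamma/\beta^2$. We first locate $\xi_0$ at a point of the curve with $g\le g_0$.

The primal objective is at most $g$, so $\xi_0^2\le g$ and $\sum_j(u_j+u_j')\le g$. Hence $\xi_j\le2\sqrt g$ and $\xi_j'\ge1$. The eigenvalue bounds and $N/n\ge1/6$ give

$$-y_1=\sum_{j=1}^N(s_j-s_j')\ge\frac{Ng}n\left(\frac1{2\gamma\sqrt g}-\gamma\right)\ge\frac{\sqrt g}{24\gamma}.$$

At stage $0$,

$$(-r_0-y_1^2/4)+(t-\xi_0^2)+(\xi_0+y_1/2)^2=X_0\bullet S_0\le2\gamma g/n, \tag{17}$$

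and the three terms on the left are nonnegative. It follows that $\xi_0\ge2\beta\sqrt g-\sqrt{2\gamma g/n}$. Therefore

$$\beta\sqrt g\le\xi_0\le\sqrt g. \tag{18}$$

We may assume $g_1<g_0$. Discard the curve before its last point with $g=g_0$. On a remaining segment, let $a\le a'$ be the endpoint values of $\xi_0$. At the midpoint, $t-\xi_0^2\ge(a'-a)^2/4$. The gap is affine on the feasible set, so by (18) its midpoint value is at most $(a'/\beta)^2$. Now (17) gives

$$a'-a\le\vartheta a',\qquad\text{where}\quad \vartheta=\frac1\beta\sqrt{\frac{8\gamma}n}\le\frac12.$$

Thus $a\ge e^{-2\vartheta}a'$. If $\ell$ segments remain, (18) yields $\sqrt{g_1}\ge\beta\sqrt{g_0}\,e^{-2\vartheta\ell}$. Hence

$$\ell\ge\frac1{4\vartheta}\log\frac{\beta^2g_0}{g_1},$$

which is the asserted bound. □

**Remark 2.** A curve contained in $\bigcup_\mu\mathcal N_\omega(\mu)$ satisfies the eigenvalue condition with $\gamma=\omega^4$. At $\mu\le\varepsilon$ its gap is at most $\omega^2n\varepsilon$. Choosing $n$ to be a small constant multiple of $1/\varepsilon$ gives $\Omega(\varepsilon^{-1/2})$ segments as $\varepsilon\to0$. When $n$ is large and $n\varepsilon$ is below a small constant, we obtain $\Omega(\sqrt n\log(e/(n\varepsilon)))$. Both bounds in part 2 of Theorem 4.3 are therefore optimal for such methods, however the directions and step sizes are chosen.

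**Remark 3.** At odd stages of Example 4.7, exchange $\xi_j$ with $\xi_j'$ and $u_j$ with $u_j'$. The stages remain identical, now with the dynamics $\xi_j+\xi_{j-1}-u_j+u_j'=2$. The one-stage solution $\bar X=\operatorname{diag}(1,1,0,0)$, $\bar S=\operatorname{diag}(0,0,1,1)$ is nondegenerate and strictly complementary. Condition (C) holds, and (H) fails only at $z=-1$. Thus "almost every" cannot be replaced by "every" in Theorem 4.5.

## 5. Conclusion

For staircase semidefinite programs with bounded stages, bounded and uniformly controllable coupling, and a bounded, well-centered start, a given accuracy per stage is reached in a number of iterations that does not depend on the horizon. For methods confined to a fixed two-sided neighborhood, the worst-case count is $\Theta(\varepsilon^{-1/2})$. Uniform nondegeneracy lowers it to $O(\log^{3/2}(e/\varepsilon))$, and this is the typical case for identical stages with a nondegenerate one-stage problem.

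The constants grow as controllability or nondegeneracy weakens, and Algorithm 2 needs an upper bound on $c_0$. The lower bound does not cover methods that leave every fixed two-sided neighborhood. We have not shown that the exponent $3/2$ is optimal, or that a large-update method can match the small-update bounds. No numerical experiments are reported here.
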